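# Exact Minimax Accuracy of SPSA-based Estimation and Distributed Target Tracking under Unknown-but-Bounded Noise

Claude

*Autonomous unpublished manuscript*

*Abstract*— **In this paper, we find the best asymptotic accuracy attainable from randomized linear (SPSA-type) measurements under unknown-but-bounded noise. The noise of each sensor belongs to a known compact shift-invariant set of sequences and may react to all earlier perturbations. The lower bounds also require this set to be convex and to contain all small sequences. The accuracy depends on the noise sets through one number $J$, the sum of their least causal Fisher informations. For targets at rest, we obtain the minimax covariance and show that no adaptive perturbations of the same amplitude give a smaller mean-square error than the Bernoulli ones. For slow targets with bounded speeds, observed with SPSA perturbations by a fixed network, the minimax tracking error is that of Gaussian white noise of variance $1/J$, and a distributed algorithm approaches it. A noise bounded by $c$ contributes $\pi^2/c^2$ to $J$, so that least squares needs $\pi^2$ times as many measurements as necessary. For other noise sets this ratio is arbitrarily large.**

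## I. INTRODUCTION

Sensor networks that track maneuvering targets often face jamming, drifting offsets and other disturbances with no credible statistical model. The usual substitute is the *unknown-but-bounded* description, in which the noise is an arbitrary element of a known set of sequences. If the measurements are chosen deterministically, such a noise can imitate a displacement of the target, and averaging does not help.

Randomization removes this obstacle. Algorithms related to the simultaneous perturbation stochastic approximation (SPSA) [2] converge under arbitrary bounded noise that is independent of the current perturbation [3], [4], and they can follow a drifting minimizer [5]. Erofeeva, Granichin, Granichina, Proskurnikov and Sergeenko [1] combined SPSA with a consensus protocol and introduced weights for targets of different speeds. They gave an upper bound for the covariance of the residual and left the best parameters open. Behind that question lies a more basic one: *what is the smallest error that any algorithm can guarantee under such a noise?* The works just cited study updates that are linear in the measurements, and their bounds involve the amplitude or the mean square of the noise.

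Robust statistics answers this question for i.i.d. noise with a symmetric law from a convex class. The answer is the inverse of the least Fisher information in the class [6], [7], and on an interval the least informative density is a squared cosine [6], [8]. For i.i.d. noise with a known law, regression is asymptotically equivalent to a Gaussian model [9], and for an unknown law the score can be fitted to the data [10]. Non-random noise is treated for rank estimators in [11], and adaptive adversaries are treated for error exponents of tests in [12]. We are not aware of an exact minimax result for estimation or tracking when the noise is constrained along time and can react to the algorithm.

This paper gives such a result. For every known compact shift-invariant noise set, we construct a nonlinear SPSA-type algorithm whose guaranteed accuracy is set by the least causal Fisher information of the set. For convex sets containing all small sequences, we prove that this accuracy is asymptotically unimprovable in two problems. The first is estimation of targets at rest, where even the choice of perturbations is left free. The second is tracking of slow targets with bounded speeds by SPSA perturbations. The main tools are a dissipation inequality for the noise set, a step-size rule that turns this inequality into a variance bound along every noise path, and a reacting noise that hides the effect of past perturbations. The step-size rule is related to the variance-stabilizing weights of [13].

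Section II introduces the information of a noise set. Section III states the problem, and Section IV describes the algorithm. The theorems are given in Section V and illustrated in Section VI. Section VII concludes the paper, and the Appendix contains the proofs.

## II. PRELIMINARIES

We write $|\cdot|$ for the Euclidean norm and order symmetric matrices as quadratic forms. The letter $C$ denotes constants that may change from line to line, and $C_b^\infty$ is the class of smooth functions that are bounded together with each derivative.

The Fisher information of a law $P$ on $\mathbb R$ is
$$I(P)=\sup_{f\in C_b^\infty}\int(2f'-f^2)\,dP. \tag{1}$$
It is finite if and only if $P$ has an absolutely continuous density $q$ with $\int (q')^2/q<\infty$, and then it equals this integral [6, Theorem 4.2]. By Wirtinger's inequality for $\sqrt q$, we have $I(P)\ge\pi^2/c^2$ if $P$ is supported on an interval of length $2c$. Equality holds for the density $c^{-1}\cos^2(\pi v/2c)$ on $[-c,c]$.

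A *noise set* is a nonempty, uniformly bounded, shift-invariant set $\mathcal K\subset\mathbb R^{\mathbb Z}$ that is closed under pointwise convergence. For a stationary law $\mu$ on $\mathcal K$, put
$$\mathcal I(\mu)=\mathbb E\,I\big(\mathrm{law}(v_0\mid v_{-1},v_{-2},\dots)\big),\qquad J(\mathcal K)=\inf_\mu\mathcal I(\mu)\in(0,\infty].$$
We call $J(\mathcal K)$ the *least causal Fisher information* of $\mathcal K$.

A *test function* is any $\psi\in C_b^\infty(\mathbb R^{k+1})$, $k\ge0$. For a sequence $v$, let $\psi_t(v)=\psi(v_{t-k},\dots,v_t)$, let $\psi'_t(v)$ be the partial derivative in the last argument, and let $h_t(v)=2\psi_t'(v)-\psi_t(v)^2$.

**Definition 1.** A test function is a *certificate of level* $\lambda>0$ for $\mathcal K$ if there are $\varepsilon_0>0$ and $C_0$ such that
$$\sum_{t=t'}^{t''}\big(h_t(e)-\lambda\big)\ge-C_0 \tag{2}$$
for all $t'\le t''$ and all sequences $e$ within uniform distance $\varepsilon_0$ of $\mathcal K$.

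**Lemma 1.** a) $\mathcal I(\mu)=\sup_\psi\mathbb E\,h_0(v)$, the supremum being over test functions.
b) The infimum $J(\mathcal K)$ is attained at an ergodic law.
c) A certificate exists for every level $\lambda<J(\mathcal K)$ and for no level $\lambda>J(\mathcal K)$.

We also need a Gaussian benchmark. Let $f:[0,T]\to\mathbb R^d$ be 1-Lipschitz, and let $Y(s)=\int_0^sf+W(s)$, where $W$ is a standard Wiener process. Put
$$\kappa_d=\sup_{T>0}\ \inf_{\hat f}\ \sup_{f:\,f(0)=0}\mathbb E|\hat f(Y)-f(T)|^2 .$$
This positive constant depends only on $d$. The minimax risk increases with $T$, and a one-sided triangular kernel of width $(6d)^{1/3}$ gives $\kappa_d\le(4d^2/3)^{1/3}$.

**Lemma 2.** For every $\varepsilon>0$ there are $T$, $L$ and a bounded Lipschitz map $F$ with the following property. Let $Y_j=\frac LT\big(Y(\frac{jT}L)-Y(\frac{(j-1)T}L)\big)$, $j\le L$, and let $\bar Y$ be their mean. Then for every 1-Lipschitz $f$, with any value of $f(0)$,
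$$\mathbb E\big|\bar Y+F(Y_1-\bar Y,\dots,Y_L-\bar Y)-f(T)\big|^2\le\kappa_d+\varepsilon .$$

## III. MULTI-SENSOR MULTI-TARGET PROBLEM

There are $n$ sensors and $m$ targets with positions $r_t^l\in\mathbb R^d$. Let $\theta_t=\mathrm{col}\{r_t^1,\dots,r_t^m\}\in\mathbb R^D$, where $D=md$. The sensors form a fixed strongly connected directed graph. In one step, a sensor can receive one vector from each of at most $d$ neighbors. Hence $n$ vectors can be relayed to all sensors in a number of steps that depends only on the graph.

### A. Measurements

At each step, a sensor selects one target $l$, with probability $p_l>0$, and a vector $\xi$ with independent equiprobable entries $\pm1/\sqrt d$. As in [1], it obtains two readings $y^\pm=|x\pm\beta\xi-r^l_t|^2+v^\pm$ around a point $x$ and uses their difference. We assume that both readings refer to the same position of the target. Then
$$y^--y^++4\beta\,\xi^{\mathrm T}x=4\beta\,\xi^{\mathrm T}r^l_t+(v^--v^+).$$
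Thus the observation of sensor $i$ has the form
$$y_t^i=(\Delta_t^i)^{\mathrm T}\theta_t+v_t^i, \tag{3}$$
where $v^i_t$ is the difference of the two noises. The *SPSA perturbation* $\Delta_t^i=b\,\mathbf e_l\otimes\xi$, with $b=4\beta$, has zero mean, norm $b$, and covariance
$$M=\mathrm{diag}(m_1I_d,\dots,m_mI_d),\qquad m_l=b^2p_l/d .$$
From now on, the data are the pairs $(\Delta^i_t,y^i_t)$ in (3).

### B. Performance Indices

For targets at rest, the index is the matrix $\Sigma_N=\mathbb E(\hat\theta-\theta)(\hat\theta-\theta)^{\mathrm T}$, where $\hat\theta$ uses $N$ steps. For moving targets, it is
$$\mathcal R_l=\limsup_{t\to\infty}\ \sup\ \mathbb E|\hat r_t^l-r_t^l|^2,$$
where $\hat r^l_t$ uses the data up to step $t$. Suprema of risks are taken over all trajectories and noises allowed in Section V.

## IV. CERTIFICATE-WEIGHTED SPSA ALGORITHM

Sensor $i$ uses a certificate of level $\lambda^i$ for its noise set. Put $\lambda=\sum_i\lambda^i$.

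*Local stage.* The sensor processes blocks of $N$ steps. We number the steps of a block by $1,\dots,N$ and omit the index $i$ from the data. Let $N_0=\lceil N/\ln N\rceil$ and
$$\tilde\theta=\frac{M^{-1}}{N_0}\sum_{t\le N_0}\Delta_ty_t,\qquad e_t=y_t-\Delta_t^{\mathrm T}\tilde\theta\quad(t>N_0).$$
Put $t_1=N_0+k+1$, $H_t=N+1-t+\lceil\ln N\rceil$, $g_{t_1}=1$ and $\hat\theta_{t_1-1}=\tilde\theta$. For $t=t_1,\dots,N$, compute
$$\begin{cases}\alpha_t=g_t/(\lambda^iH_t),\\ \hat\theta_t=\hat\theta_{t-1}+\alpha_tM^{-1}\Delta_t\,\psi_t(e),\\ g_{t+1}=g_t-\alpha_t\psi_t'(e).\end{cases} \tag{4}$$
The outputs are $\hat\theta^i=\hat\theta_N$ and $V^i=N\sum_t\alpha_t^2\psi_t(e)^2$.

The number $g_t$ is the fraction of the initial error that has not yet been corrected, and (4) spreads this fraction over the remaining steps. By (2), the noise can make $\psi_t^2$ large only by making $\psi'_t$ large as well, which shortens the later steps.

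*Fusion.* The sensors relay their outputs, and each forms $\sum_i(\lambda^i/\lambda)\hat\theta^i$. For targets at rest, one block is used and this is the final estimate.

*Tracking stage.* Let $\delta_l$ bound the speed of target $l$, let $\delta=\max_l\delta_l$, and take $N=\lceil\delta^{-1/2}\rceil$. Before fusion, sensor $i$ adds to $\hat\theta^i$ a fresh centered Gaussian vector with covariance $(1/\lambda^i-V^i)_+M^{-1}/N$. This keeps the noise from controlling the variance.

Take $T,L,F$ from Lemma 2. For target $l$, put $\tau=(\lambda m_l\delta_l^2)^{-1/3}$ and $Q=\lfloor T\tau/(LN)\rfloor$. Split the latest $LQ$ fused estimates of $r^l$ into $L$ consecutive groups of size $Q$. With the group means $Z_1,\dots,Z_L$ and their mean $\bar Z$, the estimate is
$$\hat r_t^l=\bar Z+\delta_l\tau\,F\Big(\frac{Z_1-\bar Z}{\delta_l\tau},\dots,\frac{Z_L-\bar Z}{\delta_l\tau}\Big). \tag{5}$$
Each sensor originates one vector per block, so the communication rate vanishes as $\delta\to0$.

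## V. MAIN RESULT

*Assumption 1:* The trajectories are non-random, $|\theta_t|\le R$ for a fixed $R>0$, and $|r_t^l-r_{t-1}^l|\le\delta_l$ with known $\delta_l$.

*Assumption 2:* Every realization of $(v_t^i)_{t\ge1}$ extends to a sequence in a known noise set $\mathcal K^i$.

*Assumption 3:* The values $v_t^1,\dots,v_t^n$ are chosen, possibly at random, with knowledge of the trajectories and of everything that happened before step $t$. The SPSA perturbations $\Delta_t^1,\dots,\Delta_t^n$ are mutually independent and independent of the $\sigma$-algebra $\mathcal G_t$ generated by this history and by $v_t^1,\dots,v_t^n$.

*Assumption 4 (for lower bounds only):* Each $\mathcal K^i$ is convex and contains $[-c_0,c_0]^{\mathbb Z}$ for some $c_0>0$.

Put $J=\sum_iJ(\mathcal K^i)$. Under Assumption 4, $J$ is finite. The lower bounds below apply to centralized algorithms with immediate access to all data.

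**Theorem 1 (targets at rest).** Let $\delta_1=\dots=\delta_m=0$, and let Assumptions 1–3 hold.

a) For every $0<J'<J$, algorithm (4) with suitable certificates, followed by fusion, gives
$$\Sigma_N\le\frac{M^{-1}}{NJ'}$$
for all large $N$, uniformly over positions and noises.

b) If Assumption 4 also holds, then for all estimators and every matrix $A>0$,
$$\liminf_{N\to\infty}N\sup\operatorname{tr}(A\Sigma_N)\ge\frac{\operatorname{tr}(AM^{-1})}{J}.$$

c) Let Assumption 4 hold, and replace the SPSA perturbations by any vectors with $|\Delta^i_t|\le b$, chosen from the past data of all sensors and from fresh random numbers. Then for all estimators
$$\liminf_{N\to\infty}N\sup\operatorname{tr}\Sigma_N\ge\frac{D^2}{b^2J}.$$
By a), SPSA perturbations with $p_l=1/m$ approach this bound.

**Theorem 2 (moving targets).** Let Assumptions 1–3 hold, and let $\delta\to0$ with the network, the probabilities $p_l$ and the ratios $\delta_l/\delta>0$ fixed.

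a) For every $0<\lambda<J$ and $\varepsilon>0$, the distributed algorithm (4), (5) with suitable certificates gives, at every sensor and for every target,
$$\limsup_{\delta\to0}\delta_l^{-2/3}\mathcal R_l\le(\kappa_d+\varepsilon)(\lambda m_l)^{-2/3}.$$

b) If Assumption 4 also holds, then every algorithm based on the SPSA perturbations satisfies
$$\liminf_{\delta\to0}\delta_l^{-2/3}\mathcal R_l\ge\kappa_d\,(Jm_l)^{-2/3}.$$

The proofs are given in the Appendix. By scaling, $\kappa_d(\delta_l/(Jm_l))^{2/3}$ is the Gaussian benchmark for speed $\delta_l$ and white noise of intensity $1/(Jm_l)$. Thus, in both problems, the unknown-but-bounded noises are asymptotically exactly as harmful as Gaussian white noises of variances $1/J(\mathcal K^i)$.

Theorem 2 also shows how heterogeneous targets should be weighted. Under Assumptions 1–4, the limiting total error is smallest for $p_l\propto\delta_l^{2/5}$, and it then equals
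$$(1+o(1))\,\kappa_d\Big(\frac{d}{b^2J}\Big)^{2/3}\Big(\sum_l\delta_l^{2/5}\Big)^{5/3}.$$

## VI. EXAMPLES

All three sets below satisfy Assumption 4.

*Bounded amplitude.* Let $\mathcal K=[-c,c]^{\mathbb Z}$, which is the hard noise bound of [1]. By Section II, $J(\mathcal K)=\pi^2/c^2$. For any $c'>c$, the function
$$\psi(v)=\frac{\pi}{c'}\tan\frac{\pi v}{2c'},$$
modified outside a neighborhood of $[-c,c]$, is a certificate, since $2\psi'-\psi^2=(\pi/c')^2$ there. With $n$ such sensors, the minimax covariance is $c^2M^{-1}/(\pi^2nN)$. Least squares has asymptotic covariance $c^2M^{-1}/(nN)$ under the noise $v\equiv c$, so it needs $\pi^2\approx9.87$ times as many measurements.

For this set, the least favorable noise in the Appendix can be taken i.i.d. and independent of the perturbations. Hence the lower bounds hold already for non-random noise sequences.

*Filtered noise.* Let $\mathcal K$ consist of the bounded sequences with $|v_t-\sum_{j=1}^k\vartheta_jv_{t-j}|\le c$, where the autoregression is stable. Given the past, $v_t$ lies in an interval of length $2c$, and i.i.d. squared-cosine innovations are admissible. Hence $J(\mathcal K)=\pi^2/c^2$, however large the noise itself may become.

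*A pulsed jammer.* Let $\mathcal K$ consist of the sequences for which the mean of $|v_t|$ over any $K$ consecutive steps is at most $c$. For $\psi(v)=(2c)^{-1}\tanh(v/4c)$, the inequality $\tanh^2x\le|x|$ gives
$$2\psi'-\psi^2\ge\frac1{4c^2}\Big(1-\frac{|v|}{2c}\Big).$$
Therefore $J(\mathcal K)\ge1/(8c^2)$ for every $K$. A pulse of height $Kc$ at every $K$-th step is admissible and has mean square $Kc^2$. So least squares needs at least $K/8$ times as many measurements as necessary.

## VII. CONCLUSION

For known convex noise sets that contain all small sequences, we found the exact asymptotic minimax accuracy of randomized estimation and of slow tracking with SPSA perturbations. It is determined by the least causal Fisher information and is approached by a nonlinear distributed algorithm. Some questions remain open. For sets with memory, the lower bounds use a reacting noise and are not claimed for non-random sequences. For moving targets, adaptive selection of targets and perturbations is not covered. We also have no closed form for $\kappa_d$.

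## APPENDIX

### A. Proof of Lemma 1

a) Conditioning on the past and using (1) gives $\mathbb Eh_0\le\mathcal I(\mu)$. Conversely, all conditional laws live on one compact interval, so the supremum in (1) may be taken over a fixed sequence $f_1=0,f_2,\dots$. By monotone convergence,
$$\mathcal I(\mu)=\lim_{K\to\infty}\mathbb E\max_{j\le K}\mathbb E[2f_j'(v_0)-f_j(v_0)^2\mid v_{-1},v_{-2},\dots].$$
Fix $K$. Approximate in $L^1(\mu)$ the indicators of the events "$j$ is the first maximizer" by a smooth partition of unity $\chi_j$ that depends on finitely many past values. For $\psi=\sum_j\chi_jf_j(v_0)$, convexity of the square gives $h_0\ge\sum_j\chi_j(2f_j'-f_j^2)$. This proves a).

b) By a), $\mathcal I$ is lower semicontinuous on the weakly compact set of stationary laws on $\mathcal K$, so it has a minimizer. By the ergodic theorem, the ergodic component of a sequence is almost surely determined by its strict past. Hence $\mathcal I(\mu)$ is the average of $\mathcal I$ over the ergodic components of $\mu$, and some component is a minimizer.

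c) The expectation $\mathbb Eh_0$ is concave in $\psi$, and it is linear and continuous in $\mu$ on a compact convex set. The minimax theorem [14] therefore gives $J(\mathcal K)=\sup_\psi\min_\mu\mathbb Eh_0$. For $\lambda<J(\mathcal K)$, choose $\psi$ and $\lambda_1$ with $\lambda<\lambda_1<\min_\mu\mathbb Eh_0$.

There is $K$ such that $K^{-1}\sum_{t=1}^Kh_t>\lambda_1$ on $\mathcal K$. Otherwise a limit point of the empirical measures of violating sequences would be a stationary law with $\mathbb Eh_0\le\lambda_1$. Since $h_t$ is Lipschitz, these averages exceed $\lambda$ within some distance $\varepsilon_0$ of $\mathcal K$. Cutting $[t',t'']$ into pieces of length $K$ gives (2). Conversely, averaging (2) gives $\mathbb Eh_0\ge\lambda$ for every stationary law on $\mathcal K$. ∎

### B. The Local Stage

**Lemma 3.** Let Assumptions 2 and 3 hold, and let $|\theta_t|\le R$ and $|\theta_t-\theta_N|\le C/N$ on a block. Then, uniformly over trajectories and noises,
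$$\hat\theta^i-\theta_N=M^{-1}\sum_t\gamma_t\Delta_t+\eta,\qquad\mathbb E|\eta|^2\le C\Big(\frac{\ln N}N\Big)^2.$$
Here $\gamma_t$ is a $\mathcal G_t$-measurable scalar, $N\sum_t\gamma_t^2\le1/\lambda^i+o(1)$ almost surely, and $V^i-N\sum_t\gamma_t^2\to0$ in probability.

*Proof.* A linear change of coordinates reduces the claim to $M=I_D$. Within this proof we write $\lambda$ for $\lambda^i$, and $\psi_t,\psi_t',h_t$ are evaluated at $e$.

*Step 1: the initial estimate.* Let $u=\theta_N-\tilde\theta$. Up to $O(1/N)$, the vector $-u$ is the average of the $N_0$ bounded martingale differences $(\Delta_t\Delta_t^{\mathrm T}-I_D)\theta_t+\Delta_tv_t$. By Azuma's inequality, $\mathbb E|u|^4\le C(\ln N/N)^2$, and the event $G=\{|u|\le N^{-1/3}\}$ fails with probability smaller than any power of $1/N$.

On every path, $|g_t|\le\prod_s(1+C/H_s)\le N^C$, so $|\hat\theta^i|\le N^C$. Thus the complement of $G$ contributes negligibly to $\eta$. We work on $G$, which is determined by the first $N_0$ steps. On $G$,
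$$e_t=v_t+\Delta_t^{\mathrm T}u+O(1/N), \tag{6}$$
so (2) applies to $e$ for large $N$.

*Step 2: a pathwise variance bound.* Define $U_{t_1}=0$ and $U_{t+1}=\max(0,U_t+\lambda-h_t)$. By (2), $0\le U_t\le C_0$, and by definition $\lambda-h_t\le U_{t+1}-U_t$. Let $\Phi_t=g_t^2/(\lambda H_t)$, so that $\alpha_t^2=\Phi_t/(\lambda H_t)$. From (4),
$$\Phi_{t+1}=\Phi_t\Big(1-\frac{\psi_t'}{\lambda H_t}\Big)^2\frac{H_t}{H_t-1}=\Phi_t-\alpha_t^2(2\psi_t'-\lambda)+O(\Phi_tH_t^{-2}).$$
Consequently,
$$\Phi_{t+1}+\alpha_t^2\psi_t^2\le\Phi_t+\alpha_t^2(U_{t+1}-U_t)+C\Phi_tH_t^{-2}.$$
Put $\Lambda_t=\Phi_t-\alpha_t^2U_t$. Since $H_t\ge\ln N$, we have $\Phi_t/2\le\Lambda_t\le\Phi_t$ for large $N$. Also $\alpha_{t+1}^2=\alpha_t^2(1+O(1/H_t))$. Hence
$$\Lambda_{t+1}+\alpha_t^2\psi_t^2\le\Lambda_t(1+CH_t^{-2}).$$
Now $\sum_tH_t^{-2}\le C/\ln N$ and $\Lambda_{t_1}=(1+o(1))/(\lambda N)$. It follows that
$$V^i\le1/\lambda+o(1),\qquad\Phi_t\le C/N. \tag{7}$$
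The second bound gives $\alpha_t^2\le C/(NH_t)$, and therefore
$$\sum_t|\alpha_t|\le C,\qquad\sum_t\alpha_t^2\le\frac{C\ln N}N,\qquad g_{N+1}^2\le\frac{C\ln N}N. \tag{8}$$

*Step 3: the expansion.* Let $\bar\psi_t$ and $\bar\psi'_t$ be the values of $\psi$ and of its last partial derivative at $(e_{t-k},\dots,e_{t-1},v_t)$. These values and $\alpha_t$ are $\mathcal G_t$-measurable. By (6) and Taylor's formula in the last argument,
$$\Delta_t\psi_t=\Delta_t\bar\psi_t+\psi_t'u+\bar\psi_t'(\Delta_t\Delta_t^{\mathrm T}-I_D)u+O(|u|^2+1/N).$$
Multiply by $\alpha_t$, sum, and use $\sum_t\alpha_t\psi_t'=1-g_{N+1}$ together with (8):
$$\hat\theta^i-\theta_N=\sum_t\alpha_t\bar\psi_t\Delta_t-g_{N+1}u+\sum_t\alpha_t\bar\psi_t'(\Delta_t\Delta_t^{\mathrm T}-I_D)u+O(|u|^2+1/N).$$
The second sum is a martingale. By (8) and Step 1, each term after the first has $L^2$ norm $O(\ln N/N)$.

Set $\gamma_t=1_G\,\alpha_t\bar\psi_t$. On $G$ we have $|\psi_t^2-\bar\psi_t^2|\le CN^{-1/3}$, so (8) gives $|V^i-N\sum_t\gamma_t^2|\le CN^{-1/3}\ln N$. Together with (7), this proves the lemma. ∎

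### C. A Least Favorable Noise

Let Assumption 4 hold and fix $\varepsilon\in(0,1)$. For each sensor, we construct a noise that draws its next value from a law determined by the past *observations*, rather than by its own past values.

Omit the index $i$. Let $x$ have the ergodic minimizing law from Lemma 1b). Put $a=\varepsilon c_0/2$, and let $w_t$ be i.i.d., independent of $x$, with density
$$\omega(w)=\frac4{3a}\cos^4\frac{\pi w}{2a},\qquad|w|\le a .$$
The process $z=(1-\varepsilon)x+w$ is stationary and ergodic. Call its law $\nu$. For fixed $w$, a test function of $z$ is a test function of $(1-\varepsilon)x$. Hence Lemma 1a) and scaling give
$$\mathcal I(\nu)\le(1-\varepsilon)^{-2}J(\mathcal K). \tag{9}$$

The density of $(z_1,\dots,z_t)$ is $\mathbb E\prod_{s\le t}\omega(z_s-(1-\varepsilon)x_s)$. Call a history *regular* if this density is positive at it. For a regular history, let $q_t(\cdot\mid z_1,\dots,z_{t-1})$ be the conditional density of $z_t$. For other histories, let $q_t=q_1$. Every $q_t$ is a mixture of translates of $\omega$ and is supported in a fixed compact interval.

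Now let each sensor's noise be drawn, independently of the other sensors, by
$$v_t\sim q_t(\cdot\mid y_1,\dots,y_{t-1}). \tag{10}$$
Allow any perturbations as in Theorem 1c), and count the random numbers of the algorithm among the data. Consider a trajectory with $\theta_t=0$ for $t\le t_0$ and $|\theta_t|\le CN^{-1/2}$ for $t_0<t\le t_0+N$. Let $P$ be the law of the data up to step $t_0+N$, and let $P^\circ$ be the law for $\theta\equiv0$. Put
$$u_t^i=(\Delta^i_t)^{\mathrm T}\theta_t,\qquad\sigma^i_t=-(\ln q^i_t)'(y^i_t),\qquad I^i_t=I(q^i_t).$$

**Lemma 4.** There are numbers $0<\tilde J^i\le(1-\varepsilon)^{-2}J(\mathcal K^i)$ such that the following hold as $N\to\infty$, uniformly in $t_0$. Sums in $t$ are over $t_0<t\le t_0+N$.

a) The $I_t^i$ are bounded, and so are the conditional third absolute moments of $\sigma^i_t$ under $P^\circ$. For every continuous $g$, $N^{-1}\sum_tg(\frac{t-t_0}N)I_t^i\to\tilde J^i\int_0^1g$ in $P^\circ$-probability.

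b) $\ln\frac{dP}{dP^\circ}=\sum_{t,i}\big(u_t^i\sigma_t^i-\frac12(u_t^i)^2I_t^i\big)+o_{P^\circ}(1)$.

c) Events whose $P^\circ$-probability tends to zero have $P$-probability tending to zero.

d) The noise (10) can be changed on an event of probability $o(1)$ so that it satisfies Assumption 2 and still depends only on the past.

*Proof.* We have $|\omega'|\le C\omega^{3/4}$ and $|\omega''|\le C\omega^{1/2}$. By Jensen's inequality, each $q=q_t$ satisfies the same bounds. Hence $\int(q')^2/q$ and $\int|q'|^3/q^2$ are uniformly bounded. Moreover, $\varphi=\sqrt q$ has a bounded second derivative where $q>0$, and $|\varphi'|\le C\varphi^{1/2}$. So $\varphi'$ is Lipschitz on $\mathbb R$, and for $|u|\le1$,
$$\|\varphi(\cdot-u)-\varphi+u\varphi'\|_{L^2}\le Cu^2. \tag{11}$$

a) Under $P^\circ$, the observations of a sensor have the law of $z$, and $\sigma_t=\mathbb E[-(\ln\omega)'(w_t)\mid z_1,\dots,z_t]$. Define $\sigma_t^\infty$ by conditioning on all $z_s$, $s\le t$, and put $I^\infty_t=\mathbb E[(\sigma_t^\infty)^2\mid z_s,\,s<t]$. By stationarity and martingale convergence, $I_t-I_t^\infty\to0$ in $L^1$ as $t\to\infty$.

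The sequence $I_t^\infty$ is stationary and ergodic. Let $\tilde J$ be its mean. The mean ergodic theorem gives the stated limit. Convexity of $I$ gives $\mathbb EI_t\le\mathcal I(\nu)$, so (9) bounds $\tilde J$ from above. Wirtinger's inequality gives $\tilde J>0$.

b) This is Le Cam's expansion for dependent data, cf. [15]. The likelihood ratio is $\prod_{t,i}(1+X_t^i/2)^2$, where $X=2(\varphi(y-u)/\varphi(y)-1)$. Condition on the past and on the current perturbations. By (11), $X=u\sigma+\rho$ with $\mathbb E\rho^2\le Cu^4$, and
$$\mathbb EX=-\|\varphi(\cdot-u)-\varphi\|_{L^2}^2=-\tfrac14u^2I+O(|u|^3).$$
Since $\sigma$ is conditionally centered and $|u|\le CN^{-1/2}$, we get $\sum X=\sum u\sigma-\frac14\sum u^2I+o_{P^\circ}(1)$.

The third-moment bound gives $\max|X|\to0$ and $\sum u^2(\sigma^2-I)\to0$ in probability. Hence $\sum X^2=\sum u^2I+o_{P^\circ}(1)$. The expansion $2\ln(1+X/2)=X-X^2/4+O(|X|^3)$ proves b).

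c) The argument for b) applies under $P$, with the densities $q(\cdot-u)$ and the shifts $-u$. It shows that $\ln(dP^\circ/dP)$ is bounded in $P$-probability. For any event $E$ and $s>0$, we have $P(E)\le P(dP^\circ/dP<s)+P^\circ(E)/s$, and c) follows.

d) Suppose that $(y_1,\dots,y_{t-1})$ is regular. Then almost surely $(y_1,\dots,y_{t-1},v_t)$ is regular, so it is a segment of a sequence in $(1-\varepsilon)\mathcal K+[-a,a]^{\mathbb Z}$. For large $N$, it differs from $(v_1,\dots,v_t)$ by at most $a$ in each coordinate. Convexity gives
$$(1-\varepsilon)\mathcal K+[-2a,2a]^{\mathbb Z}\subset\mathcal K.$$
Hence $(v_1,\dots,v_t)$ is a segment of a sequence in $\mathcal K$.

After the first irregular history, and in any case after step $t_0+N$, let the noise take at each step the smallest value that preserves this property. Compactness of $\mathcal K$ shows that this value exists and that Assumption 2 holds. An irregular history has $P^\circ$-probability zero, so its $P$-probability is $o(1)$ by c). ∎

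Put $\tilde J=\sum_i\tilde J^i\le(1-\varepsilon)^{-2}J$.

### D. Proof of Theorem 1

a) Choose $\lambda^i<J(\mathcal K^i)$ with $\lambda>J'$. By Assumption 3, the terms $\gamma_t^i\Delta_t^i$ in Lemma 3 are orthogonal for different pairs $(t,i)$. Therefore
$$N\Sigma_N\le\sum_i\frac{(\lambda^i)^2}{\lambda^2}\,\frac{M^{-1}}{\lambda^i}+o(1)I_D=\frac{M^{-1}}{\lambda}+o(1)I_D .$$

b), c) Take $t_0=0$ and $\theta=\zeta/\sqrt N$. Give $\zeta$ a smooth compactly supported prior with finite Fisher matrix $F_0$. Dilating the prior makes $F_0$ arbitrarily small.

Projecting an estimator of $\zeta$, in the norm defined by $A$, onto a ball containing the support does not increase its risk. So we may assume that the loss is bounded. By Lemma 4d), it then suffices to treat the noise (10).

Under (10), the likelihood is $\prod_{t,i}q_t^i\big(y_t^i-(\Delta_t^i)^{\mathrm T}\zeta/\sqrt N\big)$. It is continuously differentiable in $\zeta$, and its score is a sum of orthogonal terms. The van Trees inequality [16] bounds the Bayes error matrix from below by the inverse of the sum of the prior Fisher matrix and the averaged Fisher matrix of the data. This gives
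$$\mathbb E(\hat\zeta-\zeta)(\hat\zeta-\zeta)^{\mathrm T}\ge B_N^{-1},\qquad B_N=F_0+\frac1N\sum_{t,i}\mathbb E\big[I_t^i\,\Delta_t^i(\Delta_t^i)^{\mathrm T}\big].$$
By Lemma 4a), 4c) and bounded convergence, $N^{-1}\sum_{t,i}\mathbb EI_t^i\to\tilde J$.

For SPSA perturbations, $\Delta^i_t$ is independent of $I^i_t$, so $B_N\to F_0+\tilde JM$. For general perturbations, $\operatorname{tr}B_N\le\operatorname{tr}F_0+b^2\tilde J+o(1)$, and $\operatorname{tr}B_N^{-1}\ge D^2/\operatorname{tr}B_N$. Letting $F_0\to0$ and $\varepsilon\to0$ proves b) and c). ∎

### E. Proof of Lemma 2

We first remove the condition $f(0)=0$. Fix $\eta\in(0,1)$ and a large $K$. Put $S=K(e^{1/\eta}-1)$ and $T=1+S$. Let $Y_*=Y(1)$ and $E_*=|Y_*-f(1)|\le\frac12+|W(1)|$. For $0\le s\le S$, define
$$\chi(s)=\frac{\eta\ln(1+s/K)}{1+\eta},\qquad g(s)=\chi(s)\big(f(1+s)-Y_*\big).$$
Then $g(0)=0$ and $\chi(S)=1/(1+\eta)$. If $E_*\le K$, then $|g'|\le\chi+(s+K)\chi'\le1$.

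Let $W'$ be an auxiliary independent Wiener process. Given $Y_*$, the process with increments
$$\chi(s)\big(dY(1+s)-Y_*ds\big)+\sqrt{1-\chi(s)^2}\,dW'(s)$$
is an observation of $g$ in standard white noise. Apply to it an estimator $\hat g$ of $g(S)$ with $|\hat g|\le S$ and worst-case risk at most $\kappa_d+\eta$. Then $Y_*+(1+\eta)\hat g$ estimates $f(T)$ with risk at most
$$(1+\eta)^2(\kappa_d+\eta)+\mathbb E\big[(3S+E_*)^2;\,E_*>K\big].$$
This is at most $\kappa_d+\varepsilon/2$ if $\eta$ is small and then $K$ is large. Averaging the estimator over $W'$ does not increase the risk.

Adding a constant to $f$ adds the same constant to this estimator. Hence it has the form $\bar Y+F_*(Y^\circ)$, where $\bar Y=Y(T)/T$ and $Y^\circ(s)=Y(s)-s\bar Y$. Let $\bar f$ be the mean of $f$. Since $Y^\circ$ and $\bar Y$ are independent, the risk equals
$$d/T+\mathbb E|F_*(Y^\circ)-(f(T)-\bar f)|^2 .$$
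As $|f(T)-\bar f|\le T$, we may assume $|F_*|\le T$.

The law of $Y^\circ$ has a density with respect to the Brownian bridge law, with second moment $\exp\int|f-\bar f|^2\le e^{T^3}$. Under the bridge law, $F_*$ is an $L^2$ limit of uniformly bounded Lipschitz functions of finitely many dyadic increments. By the Cauchy–Schwarz inequality, their risks converge uniformly in $f$. A close enough approximation is the required $F$. ∎

### F. Proof of Theorem 2

We use the martingale central limit theorem [17] in the following form. If the summed conditional covariances of a martingale difference array converge in probability to a constant matrix, and the conditional Lindeberg condition holds, then the sums converge in law to the corresponding centered Gaussian vector.

a) Choose levels $\lambda^i<J(\mathcal K^i)$ with sum $\lambda$. It suffices to bound the risk along an arbitrary sequence of values $\delta\to0$, trajectories, noises, and times $t$ at which $LQ$ blocks are available. Let the blocks used in (5) start after step $t_0$. The quantities $N$, $\tau$ and $Q$ have orders $\delta^{-1/2}$, $\delta^{-2/3}$ and $\delta^{-1/6}$. The relay delay is bounded, so $(t-t_0)/\tau\to T$.

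After linear interpolation, the functions $s\mapsto(r^l_{t_0+s\tau}-r^l_{t_0})/(\delta_l\tau)$ are 1-Lipschitz and vanish at zero. Passing to a subsequence, assume that they converge uniformly on $[0,T]$ to a function $f$.

The drift within a block is $O(\delta N)=O(1/N)$, so Lemma 3 applies. It splits $(Z_j-r^l_{t_0})/(\delta_l\tau)$ into three parts:

- a non-random part, which tends to the mean of $f$ over $[(j-1)T/L,\,jT/L]$;
- a remainder with $L^2$ norm $O(\ln N/(N\delta\tau))=o(1)$;
- a martingale, formed by the terms $\gamma^i_tM^{-1}\Delta^i_t$ and the added Gaussian vectors.

By Lemma 3, for one block of sensor $i$,
$$N\sum_t(\gamma^i_t)^2+(1/\lambda^i-V^i)_+\to1/\lambda^i$$
boundedly in probability. Hence the summed conditional covariance of the martingale for group $j$ equals, up to $o(1)$ in $L^1$,
$$\frac1{(\delta_l\tau)^2}\,\frac{I_d}{\lambda m_lNQ}=\frac{\tau}{NQ}I_d\to\frac LTI_d .$$
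Different groups use disjoint increments. Each increment is either bounded by $CQ^{-1/2}$ or conditionally Gaussian with covariance $O(1/Q)$, so the Lindeberg condition holds.

Thus the normalized group means converge jointly in law to $(Y_1,\dots,Y_L)$ of Lemma 2. Their second moments converge too, so their squares are uniformly integrable. Since $F$ is bounded and continuous,
$$\limsup\frac{\mathbb E|\hat r^l_t-r^l_t|^2}{(\delta_l\tau)^2}\le\kappa_d+\varepsilon .$$
It remains to note that $(\delta_l\tau)^2=(\delta_l/(\lambda m_l))^{2/3}$.

b) Fix $T$, and consider the Gaussian problem with $f(0)=0$. Its parameter set is compact in the uniform norm, and the risks of estimators bounded by $T$ are equicontinuous on it. For a finite parameter set, the minimax risk equals the largest Bayes risk [18]. So the minimax risk is approached by Bayes risks of priors on finitely many functions $f_1,\dots,f_K$. Fix such a prior, with weights $\varpi_j$.

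Use the noise (10). Put $\tau=(\tilde Jm_l\delta_l^2)^{-1/3}$ and $N=\lfloor T\tau\rfloor$, and take any $t_0$. Under hypothesis $j$, all targets rest at zero except that
$$r_t^l=\delta_l\tau f_j\big((t-t_0)/\tau\big),\qquad t_0<t\le t_0+N,$$
after which target $l$ stops. For small $\delta$, these trajectories satisfy Assumption 1, and $|\theta_t|\le CN^{-1/2}$.

Denote the corresponding shifts by $u_t^i(j)$. The perturbations are independent of $I^i_t$. So Lemma 4a) and the law of large numbers for bounded martingale differences give, in $P^\circ$-probability,
$$\sum_{t,i}u_t^i(j)\,u_t^i(j')\,I_t^i\to\delta_l^2\tau^3m_l\tilde J\int_0^Tf_j^{\mathrm T}f_{j'}=\int_0^Tf_j^{\mathrm T}f_{j'} .$$
The third-moment bound gives the Lindeberg condition. By Lemma 4b), the likelihood ratios $\mathcal L_j=dP_j/dP^\circ$ converge jointly in law, uniformly in $t_0$, to
$$\exp\Big(\int_0^Tf_j^{\mathrm T}dW-\frac12\int_0^T|f_j|^2\Big).$$
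These are the likelihood ratios of the Gaussian problem.

We may assume that the estimate of $r^l_{t_0+N}/(\delta_l\tau)$ is bounded by $T$. Then the modification in Lemma 4d) changes its risk by $o(1)$, and its Bayes risk is at least
$$\mathbb E^\circ\min_x\sum_j\varpi_j\mathcal L_j|x-f_j(T)|^2-o(1).$$
The expression under the expectation is a nonnegative continuous function of $(\mathcal L_j)$. By Fatou's lemma, the lower limit is at least the Gaussian Bayes risk.

This holds uniformly in $t_0$, so it bounds $\liminf\mathcal R_l/(\delta_l\tau)^2$ from below. Take the supremum over priors and over $T$, and let $\varepsilon\to0$. ∎
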